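# The Price of a Polluting Newcomer in Zero-Error Interactive Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** In collaborative regeneration, $t$ newcomers download data from live nodes and then help each other. The known min-cut bound, for a single exchange, discards two collaborators for each one that pollutes. We ask what a polluter costs when the newcomers may keep talking. We consider deterministic exact repair with truthful live nodes and up to $b$ omniscient polluting newcomers. For large objects, we determine the optimal repair bandwidth at both ends of the storage-bandwidth trade-off, for all parameters, where minimum storage is understood up to a vanishing relative overhead. Apart from degenerate cases, polluters cost no more than absent nodes if and only if the honest newcomers form a strict majority. We also determine the optimum over linear schemes, which in the majority regime is strictly larger. The optimal schemes use Behrend's sphere argument to make one message deliver data in one direction and verify data in the other.

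**Keywords:** distributed storage, collaborative regeneration, pollution, interaction, nonlinear codes

## I. Introduction

A networked storage system must replace the redundancy that it loses when nodes fail. Regenerating codes [2] reduce the traffic this causes, and the traffic drops further when several newcomers share what they have downloaded [3], [4].

Sharing requires trust. Oggier and Datta [1] studied *selfish* collaborators, which withhold data, and *polluting* ones, which falsify it. In their bounds a selfish newcomer removes one useful contribution and a polluter removes two, which can cancel the gain from collaborating.

Those bounds concern a single exchange. Newcomers, however, are in an unusual position: each is both a supplier and a customer of every other. A message from $i$ to $j$ carries data that $j$ needs. Could it also check the data that $i$ has received from others, so that protection against pollution takes no extra bandwidth?

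We answer this question for deterministic, zero-error, exact repair of large objects with truthful live nodes. Our contributions are the following.

(i) We find the optimal bandwidth at the minimum storage point (up to a vanishing storage overhead) and at the minimum bandwidth point. With up to $b$ polluters among $t$ newcomers, it is optimal either not to collaborate, or to use a code designed for $t-b$ newcomers and pay for the contributions of
$$\max\{t-b-1,\ (t-1)/2\}$$
collaborators. When $t\ge 2b+1$, unidentified polluters therefore cost exactly as much as $b$ nodes known in advance to be absent.

(ii) We show that for linear schemes, however interactive, this number becomes $t-1$.

(iii) When live nodes may pollute too, we give upper and lower bounds at minimum storage for a range of parameters. They coincide if $t\le 2b+1$.

## II. Collaborative regeneration in brief

An object of $B$ bits is stored on $n$ nodes, each holding $\alpha$ bits, so that any $k$ nodes determine it. After $t$ failures, each newcomer downloads $\beta$ bits from each of $d$ live nodes and $\beta'$ bits from each other newcomer, for a total of $\gamma=d\beta+(t-1)\beta'$. Throughout, $1\le k\le d\le n-t$.

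**Proposition 1** ([3]–[6]). *Without Byzantine nodes, the least bandwidth of exact repair is*
$$\gamma=\frac Bk\cdot\frac{D+t-1}{D-k+t},$$
*where $D=d$ at the minimum storage (MSR) point $\alpha=B/k$, and $D=2d$ at the minimum bandwidth (MBR) point.*

Now let $0\le b<t$, and put $r=t-b$. All our results are expressed through
$$\Gamma(D,c)=\min\left\{\frac{D}{D-k+1},\ \frac{D+c}{D-k+r}\right\},\qquad c^*=\max\left\{r-1,\frac{t-1}2\right\}.$$
In units of $B/k$, the first term of $\Gamma$ is the cost of repairing alone. By Proposition 1, $\Gamma(D,r-1)$ is the cost when $b$ known newcomers are absent.

For comparison, take the pollution bound of [1, Prop. 4] with truthful live nodes, $b$ polluters per group and $t\ge 2b+1$. At the MSR point with $\beta=\beta'$, it gives
$$\gamma\ge\frac Bk\cdot\frac{d+t-1}{d-k+t-2b}.\tag{1}$$

## III. Interactive faults model

Node $v$ stores $W_v(x)$, where $x$ is the object. A *scheme* specifies a deterministic protocol for every set $T$ of $t$ newcomers and every disjoint set $\mathcal H$ of $d$ live nodes.

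Each newcomer has a two-way link to every other newcomer and to every node of $\mathcal H$. The protocol runs for finitely many synchronous rounds. The lengths of the messages on a link are determined by the earlier messages on that link, and missing bits are read as zeros. The possible transcripts of a link thus form a prefix-free set.

Live nodes serve data but do not relay it. What a live node sends on a link depends only on its content and on the history of that link. Live nodes are truthful, except in Section VI.

Up to $b$ newcomers pollute. They know everything, including the object, and may collude and send anything, like the omniscient adversary of [7]. Every honest newcomer $i$ must always output $W_i(x)$.

The cost of a newcomer is the number of bits it receives, plus the number it sends to live nodes. The bandwidth $\gamma$ is the largest cost of an honest newcomer in any run.

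A scheme is *linear* if the contents $W_v$ are linear over a finite field and, in fault-free runs, every message has fixed length and is linear in $x$. Its reaction to a detected fault is unrestricted.

Fix $n,k,d,t,b$. We write $\gamma_{\rm MBR}$ for the least limiting value of $\gamma/(B/k)$ over sequences of schemes with $B\to\infty$. We write $\gamma_{\rm MSR}$ for the same quantity under the constraint $\alpha/(B/k)\to1$. Constants in $O(\cdot)$ may depend on the fixed parameters.

## IV. Cut bounds under interaction

### A. Effect of two-faced polluters

Polluters may tell different stories to different newcomers. Let $\Pi_{vw}(x)$ be the two-way transcript of link $vw$ in the fault-free run on $x$.

**Proposition 2.** *Let a set $R$ of $r$ newcomers be partitioned into $U_1,\dots,U_g$. Suppose that objects $x,x_1,\dots,x_g$ satisfy:*

*(a) for $i\in U_\nu$ and $h\in\mathcal H$, either $W_h(x_\nu)=W_h(x)$ or $\Pi_{hi}(x_\nu)=\Pi_{hi}(x)$;*

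*(b) for $i\in U_\nu$ and $j\in U_\mu$, we have $\Pi_{ij}(x_\nu)=\Pi_{ij}(x_\mu)$.*

*Then $W_i(x_\nu)=W_i(x)$ for all $\nu$ and all $i\in U_\nu$.*

*Proof.* Let the true object be $x$. The $b$ newcomers outside $R$ pollute, and send to $U_\nu$ their messages from the fault-free run on $x_\nu$. By induction on the rounds, every link at a node of $U_\nu$ carries its transcript for $x_\nu$. Indeed, (a) ensures this for the replies of live nodes, and (b) for the messages from other groups. So $i\in U_\nu$ outputs $W_i(x_\nu)$, and this output must be correct. ∎

Take $x$ uniform, and let $f(\kappa)$ be the joint entropy of $\kappa$ nodes, averaged over all sets of $\kappa$ nodes. Thus $f(0)=0$ and $f(k)=B$.

**Proposition 3.** *Let $c=c^*$ for a general scheme, and $c=t-1$ for a linear one. There are $\beta,\beta'\ge0$ with $d\beta+c\beta'\le\gamma$ such that*
$$\sum_{\nu=1}^g\big[f(\kappa_\nu+u_\nu)-f(\kappa_\nu)\big]\le\sum_{\nu=1}^g u_\nu\big[(d-\kappa_\nu)\beta+(r-u_\nu)\beta'\big]\tag{2}$$
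*for all integers $u_\nu\ge1$ and $\kappa_\nu\ge0$ with $\sum u_\nu=r$ and $\kappa_\nu+u_\nu\le k$.*

*Proof.* Choose uniformly at random $T$, $\mathcal H$, a set $R\subseteq T$ of size $r$, a partition of $R$ with $|U_\nu|=u_\nu$, and sets $K_\nu\subseteq\mathcal H$ with $|K_\nu|=\kappa_\nu$. The left side of (2) is the mean of $\sum_\nu H(W_{U_\nu}\mid W_{K_\nu})$. The *boundary* of $U_\nu$ consists of its $u_\nu(d-\kappa_\nu)$ links to $\mathcal H\setminus K_\nu$ and its $u_\nu(r-u_\nu)$ links to $R\setminus U_\nu$. We treat three values of $c$.

*Case $c=r-1$.* Let the newcomers outside $R$ send only zeros. Let $\beta$ be the mean transcript length between a live node and a node of $R$. Let $\beta'$ be the mean number of bits that one node of $R$ sends to another. Then $d\beta+(r-1)\beta'\le\gamma$.

Given $W_{K_\nu}$, one can simulate $U_\nu$ from the bits entering it across its boundary, always knowing how many bits to read next. These bits form a prefix-free description of $W_{U_\nu}$. Their mean length is therefore at least $H(W_{U_\nu}\mid W_{K_\nu})$, which gives (2).

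*Case $c=(t-1)/2$.* Consider fault-free runs. Let $\beta$ and $\beta'$ be the mean *two-way* transcript lengths on the two kinds of links. The total traffic is $td\beta+\binom t2\beta'\le t\gamma$.

Apply Proposition 2 to the partition $U_\nu$, $R\setminus U_\nu$, assigning the true object to the second part. It shows that $W_{K_\nu}$ and the boundary transcripts determine $W_{U_\nu}$. Transcripts are prefix-free, so (2) follows.

*Linear schemes, $c=t-1$.* Consider fault-free runs again, but let $\beta'$ be the mean *one-way* length. Then $d\beta+(t-1)\beta'\le\gamma$.

On the space of tuples $(x_1,\dots,x_g)$ with $W_{K_\nu}(x_\nu)=0$, define two linear maps. The map $\Psi$ lists the values $W_{U_\nu}(x_\nu)$. The map $\Phi$ lists

- $\Pi_{hi}(x_\nu)$, for $i\in U_\nu$ and $h\in\mathcal H\setminus K_\nu$;
- $\Pi_{ij}(x_\nu)-\Pi_{ij}(x_\mu)$, for $i\in U_\nu$, $j\in U_\mu$ and $\nu<\mu$.

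Proposition 2 with $x=0$ gives $\ker\Phi\subseteq\ker\Psi$, so $\operatorname{rank}\Psi\le\operatorname{rank}\Phi$. Measured in bits, the first rank is $\sum_\nu H(W_{U_\nu}\mid W_{K_\nu})$. The second is at most the total length of the listed transcripts. There are $\frac12\sum u_\nu(r-u_\nu)$ links between groups, each of mean length $2\beta'$, so averaging gives (2). ∎

### B. The two extreme points

**Proposition 4.** *We have $\gamma_{\rm MSR}\ge\Gamma(d,c^*)$ and $\gamma_{\rm MBR}\ge\Gamma(2d,c^*)$. For linear schemes, the same holds with $t-1$ in place of $c^*$.*

*Proof.* Use $B/k$ as the unit, so that $f(k)=k$. Take $c,\beta,\beta'$ from Proposition 3, and note that $c\ge r-1$. Let $D=d$ or $D=2d$ according to the point, and let $p=d\beta/D$. Then $\gamma\ge Dp+c\beta'$. Define
$$I(u):\quad (D-k+u)p+(r-u)\beta'\ge1,\qquad\qquad u_0=1+\frac{(k-1)(r-1)}{D+r-1}.$$
It suffices to prove $I(1)$, and $I(u)$ for some real $u\ge u_0$. Indeed, if $\beta'\le p$, then $I(1)$ gives
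$$\gamma\ge D(p-\beta')+(D+c)\beta'\ge\Gamma(D,c)\big[(D-k+1)(p-\beta')+(D-k+r)\beta'\big]\ge\Gamma(D,c).$$
If $\beta'\ge p$, then $I(u)$ implies $I(u_0)$, which is the last inequality in
$$\frac{\gamma}{D+c}\ge\frac{Dp+c\beta'}{D+c}\ge\frac{Dp+(r-1)\beta'}{D+r-1}\ge\frac1{D-k+r}.$$
Below, $\rho=r\bmod k$.

*MSR point.* Write $\alpha=1+\eta$. Then $f(k)-f(k-u)\ge k-(k-u)\alpha\ge u(1-k\eta)$. With $\kappa_\nu=k-u_\nu$, inequality (2) gives $I(\sum u_\nu^2/r)$ with right side $1-k\eta$. This only multiplies the final bound by $1-k\eta\to1$.

Groups of size one give $I(1)$. If $r\le k$, a single group gives $u=r\ge u_0$. If $r>k$, take groups of size $k$ and, if $\rho>0$, one of size $\rho$. Then
$$k-u=\frac{\rho(k-\rho)}r\le\frac{k(k-1)}{2r}\le\frac{(k-1)d}{d+r-1}=k-u_0.$$

*MBR point.* Take groups of size one with a common $\kappa$. Averaging (2) over $\kappa=0,\dots,k-1$ gives $I(1)$.

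If $r\le k$, then (2) yields $f(\kappa+v)-f(\kappa)\le v[(d-\kappa)\beta+(r-v)\beta']$ for $v=1$ and for $v=r$. Write $k=\sum v_j$, with $\lfloor k/r\rfloor$ parts equal to $r$ and the others equal to 1. Telescope, using $\sum_{i<j}v_iv_j=(k^2-\sum v_j^2)/2$. This gives $I(u)$ with
$$u=\sum v_j^2/k\ge1+(r-1)/2\ge u_0.$$

If $r>k$, take groups of size $k$ with $\kappa=0$, and $\rho$ groups of size one with a common $\kappa$, averaged as before. This gives $I(u)$ with $u=1+(k-1)(1-\rho/r)$. Here $u\ge u_0$ follows from $\rho(r-1)\le2d(r-\rho)$, which holds because $\rho<d$ and $\rho<r/2$. ∎

### C. Reading the bounds

Section V shows that all these bounds are attained. Suppose $k\ge2$ and $r\ge2$, since otherwise collaboration gains nothing even when the polluters are absent. Then $\Gamma(D,c)>\Gamma(D,r-1)$ whenever $c>r-1$. Polluters thus cost the same as absent nodes exactly when $c^*=r-1$, that is, when $t\ge2b+1$. For $b\ge1$, linear schemes never reach this cost.

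The majority condition has a simple meaning. Each of the $\binom t2$ links must carry one contribution's worth of verification, in either direction. The newcomers need $t(r-1)$ contributions of data anyway. Verification fits inside that traffic when $t(r-1)\ge\binom t2$.

Table I uses the values $d=48$ and $k=32$ of [1].

| $b$ | absent nodes | optimum | linear optimum | single exchange, (1) |
|---|---|---|---|---|
| 1 | 2.348 | 2.348 | 2.391 | 2.500 |
| 3 | 2.476 | 2.476 | 2.619 | 3.056 |
| 4 | 2.550 | 2.575 | 2.750 | n/a |
| 5 | 2.632 | 2.711 | 2.824 | n/a |

*Table I. MSR bandwidth for $t=8$, in units of $B/k$. Repairing alone costs 2.824.*

## V. Exact codes meeting the bounds

### A. Codes that tolerate silence

A *base code* stores a stripe of $B_0$ bits as contents $w_v$ of $\alpha_0$ bits, any $k$ of which determine the stripe. For every repair, we require:

- **(P1)** Newcomer $i$ downloads $\beta_0$ bits from each live node. This download determines a message $y_{i\to j}$ of $\beta_0'$ bits for every other newcomer $j$.
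- **(P2)** The download of $i$ and any $r-1$ of the messages $y_{j\to i}$ determine $w_i$.
- **(P3)** The content $w_i$ determines every $y_{j\to i}$.

**Proposition 5.** *There are linear base codes with*
$$B_0:\alpha_0:\beta_0:\beta_0'=k(d-k+r):(d-k+r):1:1,$$
*and with*
$$B_0:\alpha_0:\beta_0:\beta_0'=k(2d-k+r):(2d+r-1):2:1.$$

*Proof.* Let $\mathbb F$ be a sufficiently large finite field of characteristic 2.

*First code.* Put $s=d-k+1$ and $m=s+r-1$. We take $m$ copies of the diagonal code of [13], as in [14], with generic repair matrices. Choose distinct $\lambda_{v,\mu}\in\mathbb F$ for $v\in[n]$ and $\mu\in[s]$. Node $v$ stores vectors $w_v(a)\in\mathbb F^m$, for $a\in[s]^n$, subject to
$$\sum_{v=1}^n\lambda_{v,a_v}^{\nu}\,w_v(a)=0,\qquad 0\le\nu<n-k.$$
These checks are Vandermonde, so any $k$ nodes determine the rest.

Let $a(i,\mu)$ be $a$ with its $i$th entry set to $\mu$. For $s\times m$ matrices $P_{i,\mu}$, define
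$$(S_iw)(a)=\sum_{\mu=1}^sP_{i,\mu}\,w(a(i,\mu)).$$
This does not depend on $a_i$, so $S_iw$ consists of $s^n$ symbols. Newcomer $i$ downloads $S_iw_h$ for $h\in\mathcal H$. Combining the checks gives
$$\sum_{\mu}\lambda_{i,\mu}^\nu\,P_{i,\mu}w_i(a(i,\mu))+\sum_{v\ne i}\lambda_{v,a_v}^\nu\,(S_iw_v)(a)=0.$$
This Vandermonde system has $s+n-1-d=n-k$ unknown vectors. Hence $i$ learns every $P_{i,a_i}w_i(a)$, and every $y_{i\to j}:=S_iw_j$. This gives (P1) and (P3).

For (P2), the square linear map
$$w\mapsto\big((P_{i,a_i}w(a))_a,\ (S_jw)_{j\in J}\big)$$
must be invertible for every $i$ and every $J=\{j_1,\dots,j_{r-1}\}$ not containing $i$. Its determinant is a polynomial in the entries of the matrices. Set $P_{i,\mu}=[I_s\mid0]$, and let $P_{j_\nu,\mu}$ have a single 1, in row $\mu$ and column $s+\nu$. The map then lists every symbol of $w$, so the polynomial is nonzero. Over a large field, one choice of matrices makes all these finitely many determinants nonzero.

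*Second code.* This is the code of Wang and Zhang [6] for $r$ newcomers. The stripe is a polynomial $F(X,Y)$ whose monomials $X^\mu Y^\nu$ have $\mu<d$, $\nu<d+r$ and $\min(\mu,\nu)<k$. For distinct $\omega_v\in\mathbb F$, node $v$ stores $F(\omega_v,Y)$ and $F(X,\omega_v)$, which take $2d+r-1$ symbols. Any $k$ nodes determine $F$ [6, Sec. IV].

Live node $h$ sends $F(\omega_h,\omega_i)$ and $F(\omega_i,\omega_h)$ to newcomer $i$. The newcomer interpolates $F(X,\omega_i)$ and obtains $y_{i\to j}=F(\omega_j,\omega_i)$. It also knows $F(\omega_i,Y)$ at $d+1$ points, so any $r-1$ incoming messages complete that polynomial. Property (P3) is immediate. ∎

### B. One message with two purposes

Cut an $\ell$-bit string into $\lceil\sqrt\ell\rceil$ nearly equal pieces, and read it as a vector of integers. The *tag* of two strings is $\chi(x,y)=\|x-y\|^2$, which takes $O(\sqrt\ell)$ bits. The next statement adapts Behrend's sphere argument [8], in the form used by Chandra, Furst and Lipton [9].

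**Proposition 6.** *A sender knows $x$ and a guess $\hat y$. A receiver knows $y$ and $\chi(x,y)$. With one message of $\ell+O(\sqrt\ell)$ bits, the receiver decides without error whether $\hat y=y$, and if so learns $x$.*

*Proof.* The sender transmits the integer vector $z=x+\hat y$ and the number $\|x-\hat y\|^2$. With $\epsilon=\hat y-y$, we have $x-\hat y=(x-y)-\epsilon$ and $z-2y=(x-y)+\epsilon$. Therefore
$$\|x-\hat y\|^2+\|z-2y\|^2-2\chi(x,y)=2\|\epsilon\|^2.$$
The receiver computes the left side. If it is zero, then $\hat y=y$ and $x=z-y$. ∎

**Example 1.** Take the $(7,3)$ Reed-Solomon code used in [1], with $d=k=3$, and let $t=3$ and $b=1$. A stripe consists of two rows $\mathbf o_1,\mathbf o_2$. Node $v$ stores the two pieces $\mathbf o_1\mathbf g_v$ and $\mathbf o_2\mathbf g_v$, where $\mathbf g_v$ is a column of the generator matrix.

For distinct $\omega_i$, newcomer $i$ downloads three pieces and learns $\mathbf o_1+\omega_i\mathbf o_2$. It needs one more piece, and asks its two peers in turn on successive blocks of stripes. From one peer's piece it predicts what the other would have sent. It then has this prediction checked inside its next delivery to the other peer.

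Asymptotically, this costs 4 pieces per stripe. The best linear scheme costs 5, and repairing alone costs 6.

### C. The protocol

**Proposition 7.** *Every base code yields, for arbitrarily large $B$, a scheme tolerating $b$ polluting newcomers with*
$$\alpha=\frac B{B_0}\alpha_0+O(B^{2/3}),\qquad \gamma\le\frac B{B_0}(d\beta_0+c^*\beta_0')+O(B^{2/3}).$$
*A linear base code also yields a linear scheme, with $t-1$ in place of $c^*$.*

*Proof.* The object consists of $L$ batches. A batch has $M=2\cdot t!$ slots, and a slot has $N=L^2$ stripes. Write $y_{i\to j}[\sigma]$ for the concatenated messages of slot $\sigma$, a string of $\ell=N\beta_0'$ bits.

Every node also stores a table of all the tags $\chi(y_{i\to j}[\sigma],y_{j\to i}[\sigma'])$, for all repairs, where $\sigma'$ lies in the batch just before that of $\sigma$. The table has $O(L\sqrt N)$ bits. Each newcomer first copies it from a live node.

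In stage $\tau=1,\dots,L$, an honest newcomer $i$ takes three steps.

1. **Request.** It performs the download (P1) for batch $\tau$. Let $\delta$ be the number of peers that it has not convicted and whose links are open. From each of them it requests $\theta M$ slots of the batch, where $\theta=\max\{1/2,(r-1)/\delta\}$. The requests are consecutive arcs on the cycle of $M$ slots, so every slot is requested from at least $r-1$ peers. A request for fewer than $M/2$ slots closes a link permanently, and $i$ closes its links to convicted peers in this way.

2. **Exchange.** On each open link, $i$ sends the strings $y_{i\to j}[\sigma]$ that $j$ requested. From the previous stage, it holds a guess of $y_{j\to i}[\sigma']$ for each slot $\sigma'$ that it did not then request from $j$. There are at most $M/2$ guesses and at least $M/2$ strings. It pairs them in order and uses Proposition 6, sending the unpaired strings plainly. The receiver knows the true $y_{j\to i}[\sigma']$ by (P1). It replies *accept* if the message is well formed and all tests pass, and *reject* otherwise. Strings extracted from an accepted message are called *delivered*.

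3. **Decide.** Node $i$ picks a *candidate*, which is a value of batch $\tau$ consistent with its download and all its deliveries. It raises an *alarm* if there is no candidate, if it sent or received a reject in this stage, if a peer closed a link in this stage, or if $\tau=L$. On an alarm, it downloads batches $\tau-1$ (if any) and $\tau$ from $k$ live nodes, and replaces their candidates by the truth. It then convicts every peer that
   - delivered a false string in stage $\tau-1$ or $\tau$, or
   - rejected in stage $\tau$ although all the guesses sent to it were true, or
   - has been rejected by $i$ more than $2b$ times.

   With or without an alarm, it computes its next guesses from its candidate for batch $\tau$.

At the end, $i$ stores the table and the values $w_i$ of its candidates.

*Batches without alarms are correct.* Assume that no honest node has convicted another up to stage $\tau$. Then $\delta\ge r-1$, so $\theta\le1$. Suppose that $i$ raises no alarm in stages $\tau$ and $\tau+1$.

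For each honest peer $j$ and each slot of batch $\tau$, the string $y_{j\to i}$ was either delivered by $j$, or guessed by $i$ and accepted by $j$. By Proposition 6, the candidate gives its true value in both cases. There are at least $r-1$ honest peers, so by (P2) the candidate gives the true $w_i$. By (P3), all deliveries to $i$ in stage $\tau$ were true.

Consequently, a false delivery in stage $\tau$ leads to an alarm, and to the conviction of its sender, by stage $\tau+1$. Each polluter can thus make false deliveries to $i$ in at most two stages.

*Honest nodes are never convicted.* Consider the first stage in which an honest node convicts an honest node $i$. Proposition 6 excludes the first two grounds.

A false guess by $i$ comes from an earlier stage in which $i$ raised no alarm. Every slot then had at least $r-1$ deliveries, so by (P2) and (P3) one of them was false. By the previous paragraph, there are at most $2b$ such stages. This excludes the third ground.

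The assumption above therefore always holds, and every honest output is correct.

*Alarms are few.* Node $i$ sends at most $(2b+1)(t-1)$ rejects. False deliveries occur in at most $2b$ stages, and they account for all missing candidates and all false guesses. Each polluter can close its link, or reject true guesses, at most once. So $i$ raises $O(1)$ alarms, at a total cost of $O(N)$.

*Bandwidth.* Since $\delta\theta=\max\{\delta/2,r-1\}\le c^*$, a stage otherwise costs at most
$$MN(d\beta_0+c^*\beta_0')+O(\sqrt N).$$
The total overhead is $O(L\sqrt N+N)=O(L^2)=O(B^{2/3})$.

For the linear scheme, take $\theta=1$. There are then no guesses and no table, and the same proof applies with $\delta\theta\le t-1$. In fault-free runs the control messages are constants, which we encode as zeros. ∎

We can now state the main result.

**Proposition 8.** *In the model of Section III, for all $1\le k\le d\le n-t$ and $0\le b<t$,*
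$$\gamma_{\rm MSR}=\Gamma(d,c^*),\qquad\gamma_{\rm MBR}=\Gamma(2d,c^*).$$
*The optima over linear schemes are $\Gamma(d,t-1)$ and $\Gamma(2d,t-1)$.*

*Proof.* Proposition 4 gives the lower bounds. Propositions 5 and 7 attain the second term of $\Gamma$. The first term is attained by the codes of Proposition 5 for $r=1$, used without any exchange. ∎

## VI. Practical considerations

A polluting newcomer may stay in the system and later serve as a live node. Suppose then that up to $e$ of the $d$ live nodes pollute as well. As in the numerical study of [1], data collectors are still answered truthfully. Put
$$G(c)=\min\left\{\frac d{d-e-k+1},\ \frac{d+c}{d-e-k+r}\right\}.$$

**Proposition 9.** *If $d\ge k+2e$ and $r\le k$, then*
$$G\big(\max\{r-1-e,(t-1)/2\}\big)\le\gamma_{\rm MSR}\le G(c^*).$$
*The two bounds coincide when $t\le2b+1$.*

*Proof.* For the upper bound, build the MSR base code for $d-e$ live nodes, so that any $d-e$ of the values $S_iw_h$ determine the others. In step 1, query every live node not yet caught lying. If the answers are consistent with some value of the batch, they are true, since at least $d-e$ of them come from honest nodes.

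Otherwise, download the batch from all $d$ nodes and decode it, using the distance $d-k+1\ge2e+1$. This exposes a new liar, so it happens at most $e$ times. Alarms use the same decoding, and the table is obtained by majority. This attains the second term of $G(c^*)$. The code for $r=1$, with no exchange, attains the first.

For the lower bound, condition (a) of Proposition 2 may now be dropped for any $e$ live nodes. Choose these at random, and choose the sets $K_\nu$ among the others. The first two cases of Proposition 3 then give (2) with $d-e$ in place of $d$. Hence $I(1)$ and $I(r)$ hold in the limit, with $D=d-e$ and $p=\beta$.

When all polluters send zeros, $\gamma\ge(d-e)\beta+(r-1)\beta'$, which is at least $\Gamma(d-e,r-1)\ge G(r-1-e)$. In fault-free runs, $\gamma\ge d\beta+\frac{t-1}2\beta'$. This is at least $G((t-1)/2)$, by $I(r)$ if $\beta'\ge\beta$, and by $I(1)$ as in Proposition 4 otherwise. ∎

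Our protocol is meant for large objects, since it uses $O(B^{1/3})$ rounds and the MSR stripes have size exponential in $n$.

The tag table plays a role similar to the table of hashes proposed in [1], but needs no computational assumption. We do not know whether the same bandwidth is attainable with $\alpha=B/k$ exactly.

The term $(t-1)/2$ and the gap for linear schemes are proved only for deterministic zero-error repair. They need not apply to systems that use random hashes and accept a small probability of error.

## VII. Related works

The closest work is [1], which bounds the capacity of single-exchange repair under pollution. Fault-free collaborative repair is settled at the extreme points by [3]–[6]. Errors sent by live nodes are treated in [7], [13], [15], and recently for Reed-Solomon codes in [16]. Progressive downloading guided by checksums appears in [17]. None of the latter works considers newcomers that lie to each other.

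Linear codes are known to be insufficient against adversaries in general networks [18], [19]. The polytope codes of Kosut, Tong and Tse [19] check integer vectors through quadratic identities, as Proposition 6 does. Fan, Kosut and Wagner [20] applied them to storage without collaboration.

A factor of two between linear and nonlinear protocols also arises in multiparty equality testing, where Alon, Efremenko and Sudakov [10] obtain it from Behrend-type sets. The second and third cases of Proposition 3 adapt the cut argument of [21], [10] and the dimension count of [10]. Working in batches and paying for only boundedly many disputes is the method of [11], [12]. What we add is the use of the repair traffic itself to carry the verification, and the resulting exact bandwidths.

## VIII. Conclusion

For zero-error interactive repair of large objects with truthful live nodes, we determined the cost of polluting newcomers at both extreme points of the trade-off. An honest majority can make polluters as cheap as absent nodes, and outside degenerate cases this requires nonlinear coding. The interior of the trade-off remains open, as does the exact cost when live nodes also pollute and $t>2b+1$.
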